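\documentclass[10pt,a4paper]{article}
\usepackage{bm,amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled]{algorithm2e}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}

\newcommand{\1}{{\bm{1}}}
\newcommand{\vg}{{\bm{g}}}
\newcommand{\vq}{{\bm{q}}}
\newcommand{\vu}{{\bm{u}}}
\newcommand{\vv}{{\bm{v}}}
\newcommand{\vw}{{\bm{w}}}
\newcommand{\x}{{\bm{x}}}
\newcommand{\z}{{\bm{z}}}
\newcommand{\X}{{\bm{X}}}
\newcommand{\valph}{{\bm{\alpha}}}
\newcommand{\cH}{{\mathcal{H}}}
\newcommand{\cI}{{\mathcal{I}}}
\newcommand{\cS}{{\mathcal{S}}}
\newcommand{\bR}{{\mathbb{R}}}
\DeclareMathOperator*{\argmax}{argmax}

\begin{document}
\title{A Short Analysis of the Frank-Wolfe Algorithm\\
for Sign-Constrained Support Vector Machines}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract:}
Sign constraints let a linear support vector machine use prior knowledge about
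the direction in which each feature acts. Tajima et al.\ train this model by
applying the Frank-Wolfe algorithm with exact line search to the dual problem.
Their main theorem states that an iteration costs $O(nd)$ and that
$2R^{2}/(\lambda\epsilon)-2$ iterations bring the dual objective error down to
$\epsilon$. We give a short proof in which both assertions come from one
two-sided inequality, obtained by integrating the scalar function $\max(0,s)$.
The proof uses no Hessian, no convex conjugate and no general convergence
theorem, and it never lists the pieces of the line search objective. It yields
the $O(nd)$ cost for all $n$ and $d$, whereas the original argument assumes
$d=O(n)$. The only quoted result is linear-time median selection, which is
needed only to remove that assumption.

\section{Introduction}
A linear support vector machine (SVM) fits a weight vector $\vw\in\bR^{d}$ to
$n$ labeled examples. A practitioner often knows beforehand that a certain
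feature speaks for the positive class, and can pass this knowledge to the
learner by forbidding a negative weight on that feature. The resulting model
is called the \emph{sign-constrained} SVM.

Tajima, Henmi, Tsuchida, Zara and Kato~\cite{Tajima21} proposed to train this
model by running the \emph{Frank-Wolfe} algorithm on the dual problem. Their
main result~\cite[Theorem~6.1]{Tajima21} bounds both the cost of an iteration
and the number of iterations. The difficulty is that the dual objective
contains a projection, so that it is only piecewise quadratic.

Their proof describes the pieces explicitly, once for each bound. For the cost,
it sorts the breakpoints on the search segment, forms an active set and three
coefficients for every interval, verifies that the derivatives of adjacent
pieces agree, and obtains the step size from a four-case formula. This takes
$O(nd+d^{2})$ operations, which is $O(nd)$ when $d=O(n)$. For the number of
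iterations, it quotes a general convergence theorem~\cite{Jaggi13} and bounds
the curvature constant by means of an active-set formula for the Hessian, a
semidefinite comparison and Taylor's theorem. That last step needs additional
care, since the Hessian need not exist where two pieces meet.

In this paper, we prove the theorem without describing the pieces. The starting
point is that $\frac{1}{2}\max(0,s)^{2}$ has the derivative $\max(0,s)$ on the
whole real line. One integration then bounds the linearization error of the
dual objective from both sides (Lemma~\ref{lem:two-sided}), and this inequality
serves three purposes:
\begin{itemize}
\item It identifies the gradient, which settles the \emph{direction finding}
  step. Differentiability at the breakpoints needs no separate check.
\item It tells on which side of a trial point a best step size lies. The
  \emph{line search} step can therefore discard half of the breakpoints at a
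  time until a single quadratic is left.
\item Applied once toward the optimum and once along the search direction, it
  gives the recursion for the objective error.
\end{itemize}

Section~\ref{s:related} credits the techniques we borrow and compares the proof
with other available ones. Sections~\ref{s:scsvm} and~\ref{s:dual} set up the
primal and dual problems and state the inequality. Section~\ref{s:fw} treats
the two steps of the algorithm and states the theorem, and
Section~\ref{s:concl} concludes. The three proofs are collected in
Section~\ref{s:proofs}.

\section{Related Work}
\label{s:related}
Kato et al.~\cite{Kato17} studied regularized loss minimization under sign
constraints using Pegasos and stochastic dual coordinate ascent, and Takada et
al.~\cite{Takada24} pursued the latter method further. The algorithm, the dual
problem and the theorem considered here are those of~\cite{Tajima21}, as is the
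closed form of the search direction. The journal version~\cite{Tajima22} also
proceeds through the curvature, and reports the cost of an iteration as
$O(nd+d^{2})$.

Without sign constraints, the dual objective is quadratic, and Lacoste-Julien
et al.~\cite{Lacoste13} obtained a closed-form line search and an
$O(R^{2}/(\lambda\epsilon))$ iteration bound. With sign constraints, the
shortest earlier route to the iteration bound that we know of is the analysis
of Bach~\cite[Proposition~4]{Bach15}. It allows any strongly convex
regularizer, carries over to the exact line search, and gives the same constant
as \eqref{eq:rate} below. It rests on the smoothness of the conjugate of a
strongly convex function, two Fenchel-Young equalities and a lemma on
sequences. Here one scalar integral replaces the conjugate calculus, and one
line of induction replaces the lemma. Bach's step size maximizes a quadratic
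lower bound, so his analysis does not address the cost of an exact line search.

The individual techniques below are classical, and our contribution is the
reduction of the whole theorem to them. Lemma~\ref{lem:two-sided} is an
instance of the standard two-sided estimate for smooth convex
functions~\cite[Theorem~2.1.5]{Nesterov04}, proved here coordinate by
coordinate. The recursion for the error and its solution by induction are the
usual ones for the Frank-Wolfe method~\cite{FW56,Dunn78,Jaggi13}. Discarding
breakpoints by testing their median is the technique of
Brucker~\cite{Brucker84} for the quadratic knapsack problem (see
also~\cite{Kiwiel08}), and Saha et al.~\cite{Saha09} used it inside a different
SVM solver. Our proofs invoke no result from these works.

\section{Sign-Constrained SVM}
\label{s:scsvm}
Let $(\x_{i},y_{i})\in\bR^{d}\times\{\pm1\}$, $i\in[n]:=\{1,\dots,n\}$, be the
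training examples, and let $\lambda>0$. Given a set $\cI_{+}\subseteq[d]$ of
constrained features, put
$\cS:=\{\vw\in\bR^{d}\mid w_{h}\ge0\text{ for all }h\in\cI_{+}\}$.
A constraint $w_{h}\le0$ is brought into this form by negating the $h$-th
feature. The learning problem is
\begin{equation}\label{eq:primal}
  \min_{\vw\in\cS}\quad
  \frac{\lambda}{2}\lVert\vw\rVert^{2}
  +\frac{1}{n}\sum_{i=1}^{n}\max(0,1-y_{i}\langle\x_{i},\vw\rangle).
\end{equation}
The Euclidean projection $\Pi_{\cS}$ onto $\cS$ applies to the $h$-th
coordinate the function
\begin{equation}
  \pi_{h}(s):=
  \begin{cases}
    \max(0,s) & \text{if }h\in\cI_{+},\\
    s & \text{otherwise.}
  \end{cases}
\end{equation}
In both cases, $\pi_{h}$ is non-decreasing and $1$-Lipschitz, and it is the
derivative of $\frac{1}{2}\pi_{h}^{2}$.

\section{Dual Problem}
\label{s:dual}
Write $\X:=[y_{1}\x_{1},\dots,y_{n}\x_{n}]\in\bR^{d\times n}$. The dual of
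\eqref{eq:primal} is to maximize
\begin{equation}\label{eq:dual}
  D(\valph):=\frac{1}{n}\langle\1,\valph\rangle
  -\frac{\lambda}{2}\lVert\vw(\valph)\rVert^{2},
  \qquad\text{where}\quad
  \vw(\valph):=\Pi_{\cS}\Bigl(\frac{\X\valph}{\lambda n}\Bigr),
\end{equation}
over $\valph\in[0,1]^{n}$. The function $D$ is defined and continuous on all of
$\bR^{n}$, and we denote a maximizer on the cube by $\valph_{\star}$. The
theorem concerns $D$ alone, so no duality theory will be needed. Everything we
use about the shape of $D$ beyond its definition is in the next lemma.

\begin{lemma}\label{lem:two-sided}
  Let $\vg(\valph):=\frac{1}{n}(\1-\X^{\top}\vw(\valph))$. For all
  $\valph,\vq\in\bR^{n}$,
  \begin{equation}\label{eq:two-sided}
    0\;\le\;D(\valph)+\langle\vg(\valph),\vq\rangle-D(\valph+\vq)
    \;\le\;\frac{\lVert\X\vq\rVert^{2}}{2\lambda n^{2}}.
  \end{equation}
  In particular, $D$ is differentiable and $\nabla D=\vg$.
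\end{lemma}
The proof is in Subsection~\ref{ss:proof-two-sided}.

\section{Frank-Wolfe Algorithm}
\label{s:fw}
Algorithm~\ref{algo:fw} is the method of~\cite{Tajima21}, unchanged. As in that
paper, the cost of a computation is the number of arithmetic operations and
comparisons on real numbers.

\begin{algorithm}[h]
  \caption{Frank-Wolfe algorithm with exact line search.\label{algo:fw}}
  Choose any $\valph^{(0)}\in[0,1]^{n}$\;
  \For{$t:=1$ \KwTo $T$}{
    $\vu_{t}\in\argmax_{\vu\in[0,1]^{n}}
      \langle\nabla D(\valph^{(t-1)}),\vu\rangle$\;
    $\vq_{t}:=\vu_{t}-\valph^{(t-1)}$\;
    $\eta_{t}\in\argmax_{\eta\in[0,1]}D(\valph^{(t-1)}+\eta\vq_{t})$\;
    $\valph^{(t)}:=\valph^{(t-1)}+\eta_{t}\vq_{t}$\;
  }
\end{algorithm}

\subsection{Direction Finding Step}
\label{ss:direction}
A linear function is maximized on the cube one coordinate at a time. By
Lemma~\ref{lem:two-sided}, we may thus set the $i$-th entry of $\vu_{t}$ to one
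if the $i$-th entry of $\vg(\valph^{(t-1)})$ is positive, and to zero otherwise.

\textbf{Time Complexity of Direction Finding Step: }
Evaluating $\vg$ takes one product with $\X$, one projection and one product
with $\X^{\top}$. The step costs $O(nd)$.

\subsection{Line Search Step}
\label{ss:line}
Write $\valph:=\valph^{(t-1)}$ and $\vq:=\vq_{t}$, and put
\begin{equation}\label{eq:vz}
  \vv:=\frac{\X\valph}{\lambda n},\qquad \z:=\frac{\X\vq}{\lambda n}.
\end{equation}
The function to be maximized on $[0,1]$ is
\begin{equation}\label{eq:zeta}
  \zeta(\eta):=D(\valph+\eta\vq)
  =\frac{1}{n}\langle\1,\valph+\eta\vq\rangle
  -\frac{\lambda}{2}\sum_{h=1}^{d}\pi_{h}(v_{h}+\eta z_{h})^{2}.
\end{equation}

\begin{lemma}\label{lem:line}
  Given $\vv$, $\z$, $\langle\1,\valph\rangle$ and $\langle\1,\vq\rangle$, an
  exact maximizer of $\zeta$ on $[0,1]$ can be computed in $O(d)$ operations.
\end{lemma}
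The proof, in Subsection~\ref{ss:proof-line}, uses the selection algorithm of
Blum et al.~\cite{Blum73} in place of sorting. That algorithm finds the
$\lceil k/2\rceil$-th smallest of $k$ numbers (ties being broken by index) in
$O(k)$ operations in the worst case. We call this number the \emph{median}. At
least half of the $k$ numbers are no larger than the median, and at least half
are no smaller.

\textbf{Time Complexity of Line Search Step: }
The inputs of Lemma~\ref{lem:line} are computed in $O(nd)$ operations. Hence
the step costs $O(nd)$, whatever the relative sizes of $n$ and $d$.

\subsection{Convergence Analysis}
\label{ss:conv}
We can now state the theorem of Tajima et al., together with the error bound
from which we deduce it.

\begin{theorem}\label{thm:main}
  Let $\lVert\x_{i}\rVert\le R$ for all $i\in[n]$. For all $n$ and $d$, an
  iteration of Algorithm~\ref{algo:fw} can be carried out in $O(nd)$
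  operations. For every starting point, every choice of the maximizers
  $\vu_{t}$ and $\eta_{t}$, and every integer $T\ge1$,
  \begin{equation}\label{eq:rate}
    D(\valph_{\star})-D(\valph^{(T)})\le\frac{2R^{2}}{\lambda(T+3)}.
  \end{equation}
  In particular, for $\epsilon>0$, the objective error is at most $\epsilon$
  for every positive integer $T\ge 2R^{2}/(\lambda\epsilon)-2$.
\end{theorem}
The proof is in Subsection~\ref{ss:proof-main}.

\section{Conclusion}
\label{s:concl}
We have derived both the iteration cost and the iteration bound of the
Frank-Wolfe algorithm for the sign-constrained SVM from the
inequality~\eqref{eq:two-sided}. It takes the place of the Hessian computation
and of the piece-by-piece analysis of the line search, and the resulting proof
no longer needs the assumption $d=O(n)$. We have counted operations only.
Whether discarding breakpoints is faster than sorting them on real data remains
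to be tested.

\begin{thebibliography}{99}
\bibitem{Bach15}
F.~Bach. Duality between subgradient and conditional gradient methods.
\emph{SIAM Journal on Optimization}, 25(1):115--129, 2015.
Numbering as in arXiv:1211.6302.

\bibitem{Blum73}
M.~Blum, R.~W. Floyd, V.~Pratt, R.~L. Rivest, and R.~E. Tarjan.
Time bounds for selection.
\emph{Journal of Computer and System Sciences}, 7(4):448--461, 1973.

\bibitem{Brucker84}
P.~Brucker. An $O(n)$ algorithm for quadratic knapsack problems.
\emph{Operations Research Letters}, 3:163--166, 1984.

\bibitem{Dunn78}
J.~C. Dunn and S.~Harshbarger.
Conditional gradient algorithms with open loop step size rules.
\emph{Journal of Mathematical Analysis and Applications}, 62(2):432--444, 1978.

\bibitem{FW56}
M.~Frank and P.~Wolfe. An algorithm for quadratic programming.
\emph{Naval Research Logistics Quarterly}, 3(1--2):95--110, 1956.

\bibitem{Jaggi13}
M.~Jaggi. Revisiting Frank-Wolfe: Projection-free sparse convex optimization.
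In \emph{Proceedings of ICML}, 2013.

\bibitem{Kato17}
T.~Kato, M.~Kobayashi, and D.~Sano.
Sign-constrained regularized loss minimization. arXiv:1710.04380, 2017.

\bibitem{Kiwiel08}
K.~C. Kiwiel.
Breakpoint searching algorithms for the continuous quadratic knapsack problem.
\emph{Mathematical Programming}, 112:473--491, 2008.

\bibitem{Lacoste13}
S.~Lacoste-Julien, M.~Jaggi, M.~Schmidt, and P.~Pletscher.
Block-coordinate Frank-Wolfe optimization for structural SVMs.
In \emph{Proceedings of ICML}, 2013. arXiv:1207.4747.

\bibitem{Nesterov04}
Y.~Nesterov. \emph{Introductory Lectures on Convex Optimization}. Kluwer, 2004.

\bibitem{Saha09}
A.~Saha, X.~Zhang, and S.~V.~N. Vishwanathan.
Lower bounds for BMRM and faster rates for training SVMs.
arXiv:0909.1334, 2009.

\bibitem{Tajima22}
K.~Tajima, T.~Henmi, and T.~Kato.
Frank-Wolfe for sign-constrained support vector machines.
\emph{IEICE Transactions on Information and Systems}, E105-D(10), 2022.

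\bibitem{Tajima21}
K.~Tajima, T.~Henmi, K.~Tsuchida, E.~R.~R. Zara, and T.~Kato.
Learning sign-constrained support vector machines. arXiv:2101.01473, 2021.

\bibitem{Takada24}
Y.~Takada, R.~Mochida, M.~Nakajima, S.~Kadoya, D.~Sano, and T.~Kato.
Stochastic dual coordinate ascent for learning sign constrained linear
predictors. \emph{IEICE Transactions on Information and Systems},
E107-D(12):1493--1503, 2024.
\end{thebibliography}

\section{Derivations and Proofs}
\label{s:proofs}

\subsection{Proof for Lemma~\ref{lem:two-sided}}
\label{ss:proof-two-sided}
Define $\vv$ and $\z$ by \eqref{eq:vz}, so that
$\langle\vg(\valph),\vq\rangle
=\frac{1}{n}\langle\1,\vq\rangle-\lambda\langle\Pi_{\cS}(\vv),\z\rangle$.
Since $(\frac{1}{2}\pi_{h}^{2})'=\pi_{h}$, the middle expression of
\eqref{eq:two-sided} equals
\begin{multline*}
  \lambda\sum_{h=1}^{d}
  \Bigl(\tfrac{1}{2}\pi_{h}(v_{h}+z_{h})^{2}-\tfrac{1}{2}\pi_{h}(v_{h})^{2}
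  -z_{h}\pi_{h}(v_{h})\Bigr)
  \\
  =\lambda\sum_{h=1}^{d}\int_{0}^{1}
  z_{h}\bigl(\pi_{h}(v_{h}+sz_{h})-\pi_{h}(v_{h})\bigr)\,ds.
\end{multline*}
As $\pi_{h}$ is non-decreasing and $1$-Lipschitz, the integrand lies between
$0$ and $sz_{h}^{2}$. The total therefore lies between $0$ and
$\frac{\lambda}{2}\lVert\z\rVert^{2}=\lVert\X\vq\rVert^{2}/(2\lambda n^{2})$.
This bound is $O(\lVert\vq\rVert^{2})$, so $\nabla D(\valph)=\vg(\valph)$.
\qed

\subsection{Proof for Lemma~\ref{lem:line}}
\label{ss:proof-line}
Put $\theta_{h}:=-v_{h}/z_{h}$ if $z_{h}\ne0$, and $\theta_{h}:=0$ otherwise.
Let $0\le a<b\le1$. If $\theta_{h}\notin(a,b)$, then $v_{h}+\eta z_{h}$ does
not change sign on $[a,b]$. On that interval, the $h$-th summand of
\eqref{eq:zeta} is then a polynomial: it is $0$ if $h\in\cI_{+}$ and
$v_{h}+\frac{a+b}{2}z_{h}<0$, and it is $(v_{h}+\eta z_{h})^{2}$ otherwise.
Collecting these summands and the linear term into one polynomial $Q$ of degree
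at most two, we have, on $[a,b]$,
\begin{equation}\label{eq:invariant}
  \zeta(\eta)=Q(\eta)
  -\frac{\lambda}{2}\sum_{h\in\cH}\pi_{h}(v_{h}+\eta z_{h})^{2},
  \qquad \cH:=\{h\mid a<\theta_{h}<b\}.
\end{equation}

Start from $[a,b]:=[0,1]$, for which $Q$ and $\cH$ are found in $O(d)$
operations. While $\cH\ne\emptyset$, repeat the following round.
\begin{enumerate}
\item Let $m\in(a,b)$ be the median of $(\theta_{h})_{h\in\cH}$, and compute
  $\zeta'(m)=Q'(m)-\lambda\sum_{h\in\cH}z_{h}\pi_{h}(v_{h}+mz_{h})$.
\item Set $a:=m$ if $\zeta'(m)\ge0$, and $b:=m$ otherwise.
\item Restore \eqref{eq:invariant} by removing from $\cH$ each $h$ with
  $\theta_{h}\notin(a,b)$ and absorbing its term into $Q$.
\end{enumerate}
The left inequality of \eqref{eq:two-sided}, at the point $\valph+m\vq$ with
the increment $(\eta-m)\vq$, reads $\zeta(\eta)\le\zeta(m)+\zeta'(m)(\eta-m)$.
Thus no point discarded in step~2 is better than $m$, and $[a,b]$ always
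contains a maximizer of $\zeta$ on $[0,1]$. A round costs $O(|\cH|)$ and
removes at least half of $\cH$, so all rounds together cost
$O(d+d/2+d/4+\cdots)=O(d)$. At the end $\zeta=Q$ on $[a,b]$, and a polynomial
of degree at most two is maximized on an interval in $O(1)$ operations.
\qed

\medskip
\textbf{Remark: }
The median matters only for the operation count. If $m$ is an arbitrary
$\theta_{h}$ with $h\in\cH$, each round still removes at least one index. This
gives the cost $O(nd+d^{2})$ established in~\cite{Tajima21,Tajima22} with
neither selection nor sorting.

\subsection{Proof for Theorem~\ref{thm:main}}
\label{ss:proof-main}
The two steps cost $O(nd)$ by Subsections~\ref{ss:direction}
and~\ref{ss:line}, and the rest of an iteration costs $O(n)$.

Put $C:=R^{2}/\lambda$ and $e_{t}:=D(\valph_{\star})-D(\valph^{(t)})$. Fix
$t\ge1$ and write $\valph:=\valph^{(t-1)}\in[0,1]^{n}$. The choice of $\vu_{t}$
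and the left inequality of \eqref{eq:two-sided} give
\[
  \langle\vg(\valph),\vq_{t}\rangle
  \ge\langle\vg(\valph),\valph_{\star}-\valph\rangle\ge e_{t-1}.
\]
The entries of $\vq_{t}$ lie in $[-1,1]$, so $\lVert\X\vq_{t}\rVert\le nR$. For
any $\eta\in[0,1]$, the choice of $\eta_{t}$ and the right inequality of
\eqref{eq:two-sided} now give
$D(\valph^{(t)})\ge D(\valph+\eta\vq_{t})\ge D(\valph)+\eta e_{t-1}-C\eta^{2}/2$,
that is,
\[
  e_{t}\le(1-\eta)e_{t-1}+\frac{C\eta^{2}}{2}.
\]
For $t=1$, taking $\eta=1$ yields $e_{1}\le C/2$, which is \eqref{eq:rate} for
$T=1$. For $t\ge2$, taking $\eta=2/(t+2)$ yields, by induction,
\[
  e_{t}\le\frac{t}{t+2}\cdot\frac{2C}{t+2}+\frac{2C}{(t+2)^{2}}
  =\frac{2C(t+1)}{(t+2)^{2}}\le\frac{2C}{t+3}.
\]
This proves \eqref{eq:rate}. Finally, $T\ge2C/\epsilon-2$ implies
$2C/(T+3)\le\epsilon$.
\qed

\end{document}
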